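# A separation in asymptotic rate between max-type and damped nonmonotone line searches

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonmonotone Armijo rules compare a trial value with the maximum of the last $N+1$ function values, or with a damped substitute for it. We compare these rules by the best dimension-free R-linear rate they allow on smooth strongly convex functions with large condition number $\kappa$. Search directions must make a cosine of at least $\chi$ with the negative gradient. For $1/\kappa\le\chi\le1/64$ and $N$ of order $\ln\kappa/\ln(1/\chi)$, we construct a method with the optimal rate $\exp(-\Omega(k/\sqrt\kappa))$ whose steps all pass the max-type test after the first $N$ iterations. We then consider the convex-combination rule and the averaged rule, with weights bounded away from one, $N=o(\ln\kappa)$ and $\chi=\kappa^{-o(1)}$. There, no deterministic method beats $\exp(-k\kappa^{-2/3+o(1)})$, even if any fixed number of initial steps is exempt from the test. This bound assumes gradients only at iterates and a dimension-independent number of function values per iteration. A monotone method attains it. Thus, with the same memory and angle, damping can remove the entire advantage of nonmonotonicity in the exponent.

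**Keywords** Unconstrained optimization · Nonmonotone line search · R-linear convergence · Acceleration · Lower bounds

## 1 Introduction

We study the problem

$$\min_{x\in\mathbf R^n} f(x), \tag{1}$$

where $f$ is $\mu$-strongly convex and its gradient $g$ is $L$-Lipschitz. Put $\kappa=L/\mu$. Let $x_*$ be the minimizer and $f_*$ the minimum value. A line search method generates $x_{k+1}=x_k+\alpha_kd_k$, and we write $f_k=f(x_k)$ and $g_k=g(x_k)$. The classical theory asks for an angle condition

$$g_k^Td_k\le-\chi\|g_k\|\|d_k\| \tag{2}$$

with $\chi>0$, and an Armijo-type test

$$f_{k+1}\le R_k+\delta\alpha_kg_k^Td_k \tag{3}$$

with $0<\delta<1/2$. The choice $R_k=f_k$ gives the monotone rule.

Grippo, Lampariello and Lucidi [12] relaxed this to the max-type rule

$$R_k=f_{l(k)}=\max\{f_{k-j}:0\le j\le\min(k,N)\}, \tag{4}$$

which became the standard safeguard for spectral gradient methods [20]. Amini, Ahookhosh and Nosratipour [3], following [1], proposed the convex combination

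$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k . \tag{5}$$

Zhang and Hager [21] proposed the average

$$R_{k+1}=R_k-\frac{R_k-f_{k+1}}{W_{k+1}},\qquad W_{k+1}=\eta_kW_k+1,\qquad W_0=1,\quad R_0=f_0. \tag{6}$$

We call (5) and (6) *damped* when $0\le\eta_k\le\eta<1$. The monotone rule is a special case of both.

These rules are motivated by the belief that nonmonotonicity allows faster convergence. The known R-linear convergence theorems [3, 7, 21] and complexity bounds [6, 11] instead bound the slowest method that a rule accepts. Dai [7] showed that even an R-linearly convergent sequence may fail the max-type test infinitely often for every fixed $N$. This is the first drawback of (4) listed in [3]. It suggests a way to compare the rules: *how fast can a method converge if a rule accepts all of its steps from some index on?*

Our answers are as follows.

- For $1/\kappa\le\chi\le1/64$, the max-type rule with memory $O(\ln\kappa/\ln(1/\chi))$ allows Nesterov's optimal rate. Only the first $N$ steps are exempt from the test (Theorem 1).
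- A damped rule with $N=o(\ln\kappa)$ and $\chi=\kappa^{-o(1)}$ forces $\kappa^{2/3-o(1)}$ iterations per unit decrease of the logarithm of the error. This holds for deterministic methods in the oracle model (H2) below (Theorem 2).
- The exponent $2/3$ is attained by a monotone method (Theorem 3).

The two ranges of parameters overlap, so the rules are separated at equal memory and angle (Corollary 1).

The closest earlier results concern other restrictions. Exact line search along the gradient, or along a direction at a fixed angle to it, needs order $\kappa$ iterations in the worst case [9]. For gradient steps without an acceptance test, the silver schedule gives the exponent $0.7864$ [2]. It is optimal among predetermined schedules [14], and adaptive steps reach $40/51$ [10]. The memory thresholds in [16] concern stored search directions rather than function values. We know of no earlier separation of (4) from (5) or (6) in optimal rate.

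Several of our tools are borrowed. Lemma 1 is a form of the power method for convex maximization [15]. The lower bound uses resisting oracles and zero-respecting sequences [4, 18] and smoothing by infimal convolution [13]. The exponent $2/3$ also occurs for ball oracles [5]. Theorem 3 uses the dual view of momentum as an average of gradients [17].

Section 2 presents the method for the max-type rule. Section 3 treats damped rules, and Section 4 discusses the limits of the results.

## 2 New algorithm: motivation and theory

We make two assumptions.

**(H1)** The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient on $\mathbf R^n$, where $n$ is arbitrary. We normalize $L=1$.

**(H2)** The method is deterministic, knows $L$ and $\mu$, and evaluates gradients only at its iterates. It may evaluate $f$ anywhere, but the number of values per iteration is bounded independently of $n$ and $f$.

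A method has *rate* $\omega$ if there is a constant $C$, possibly depending on $\kappa$, such that

$$f_k-f_*\le Ce^{-\omega k}(f_0-f_*) \tag{7}$$

for all $k$, $n$, $x_0$ and all $f$ satisfying (H1). A rule *eventually accepts* the method if (2) and (3) hold for all $k\ge k_0$, with $k_0$ independent of $n$, $x_0$ and $f$. A method that steps within the span of its gradients has $\omega=O(\kappa^{-1/2})$ [19, Theorem 2.1.13].

The idea of the algorithm is that the required decrease in (3) involves only the gradient at the point being left. A step from a nearly stationary point to a distant high point therefore costs very little. Under (4), such a step restores almost all of the reference value. Repeating it keeps the reference value high enough to simulate an accelerated method. The difficulty is to find a high point from which one can return, and to reach prescribed points while obeying (2).

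In this section $1/\kappa\le\chi\le1/64$, and $\kappa$ exceeds a constant depending on $\delta$. Since $1/\delta>2$, we can fix $b>1$ and $a>2$ with $B=(b^a-1)/(b-1)<1/\delta$. Put

$$p=6+\frac2{a-2},\qquad r_0=\kappa^3,\qquad r_1=\kappa^{p+2},\qquad \ell=1+\frac{2\ln(4\kappa)}{\ln(1/\chi)} .$$

The method works in cycles. If a cycle starts at $\bar x$ and $\gamma=\|g(\bar x)\|$, we replace $x$ by $(x-\bar x)/\gamma$ and $f$ by $(f-f(\bar x))/\gamma^2$. This preserves (H1), (2) and (3), and gives $f(0)=0$ and $\|g(0)\|=1$. Consequently $\|x_*\|\le\kappa$ and $\|g(z)\|\le1+\|z\|$. For $\|z\|\ge4\kappa$ we have

$$\frac{\|z\|^2}{4\kappa}\le f(z)\le\|z\|^2,\qquad f(z)\le g(z)^Tz,\qquad \|g(z)\|\le2\|z\| . \tag{8}$$

Write $\hat g=g/\|g\|$. A point $z$ with $\|z\|\ge4\kappa$ is *radial* if $\hat g(z)^Tz\ge2\chi\|z\|$.

Let $q_1,q_2,\dots$ be the query points of Nesterov's scheme:

$$q_1=q_0^+=0,\qquad q_i^+=q_i-g(q_i),\qquad q_{i+1}=q_i^++\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(q_i^+-q_{i-1}^+).$$

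By [19, Section 2.2.1],

$$f(q_i^+)-f_*\le(1-\kappa^{-1/2})^i\Big(f(0)-f_*+\frac{\|x_*\|^2}{2\kappa}\Big)\le\kappa(1-\kappa^{-1/2})^i.$$

Strong convexity then gives

$$\|q_{i+1}-x_*\|\le5\kappa e^{-(i-1)/(2\sqrt\kappa)}\quad(i\ge1),\qquad \|q_i\|\le6\kappa . \tag{9}$$

Below, "step to $z$" means one iteration with $d_k=z-x_k$ and $\alpha_k=1$. Without an argument, $\hat g$ refers to the current iterate.

> **Procedure 1: Move$(r,u,t)$.** The unit vector $u$ is retained between calls.
>
> 1. If $\hat g^Tu>1/2$, step to $-ru$.
> 2. Step to $r(u-\hat g)/\|u-\hat g\|$.
> 3. If the current iterate is radial, step to $t$ and return. Otherwise record a *failure*, set $u\leftarrow\hat g$ and go to 1.

> **Algorithm 1: One cycle of the accelerated max-type method.**
>
> Set $\rho=\kappa^6$ and $w=u_0=u_1=g(0)$.
>
> **Repeat** {search for a peak}
> 1. Set $v=-4\kappa w$ and call Move$(r_1,u_1,v)$.
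> 2. Set $y=(w-\hat g(v))/\|w-\hat g(v)\|$.
> 3. While $f(b\rho y)>b^af(\rho y)$, set $\rho\leftarrow b\rho$.
> 4. Call Move$(r_1,u_1,\rho y)$ and set $w=\hat g(\rho y)$.
>
> **Until** $z_0=\rho y$ is radial.
>
> **For** $i=1,2,\dots$ {accelerated rounds}
> 1. Step to $q_i$. If $g(q_i)=0$, stop. If $\|g(q_i)\|\le\kappa^{-p-3}$, start a new cycle there.
> 2. Call Move$(r_0,u_0,v)$.
> 3. Step to $z_i=(\rho-20i\kappa^2)y$.

The first lemma shows that a point which is not radial reveals a much higher point on the same sphere.

**Lemma 1** *Suppose that $\|z\|=\|z'\|\ge4\kappa$, that $z$ is not radial, and that $\hat g(z)^Tz'\ge\|z\|/2$. Then $f(z')\ge\chi^{-1/2}f(z)$.*

*Proof* By (8), $0<f(z)<2\chi\|g(z)\|\|z\|$. Convexity gives

$$f(z')\ge g(z)^T(z'-z)\ge\tfrac14\|g(z)\|\|z\|\ge\frac{f(z)}{8\chi}\ge\chi^{-1/2}f(z).\qquad\square$$

**Lemma 2** *Let $r\ge4\kappa$. Suppose that Move is called $m$ times with the same $r$ and the same retained vector, and that every call starts and ends in the ball $\|x\|\le\chi r/2$. Then the calls take at most $3m+2\ell$ steps in total. Each step satisfies (2), has length in $[r/4,2r]$, and passes (3) whenever $R_k\ge3r^2$.*

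*Proof* At the point $-ru$, (8) gives $\hat g^Tu\le0$. Hence $\hat g^Tu\le1/2$ whenever line 2 is executed. The unit vector $y=(u-\hat g)/\|u-\hat g\|$ then satisfies

$$u^Ty=-\hat g^Ty=\tfrac12\|u-\hat g\|\ge\tfrac12 . \tag{10}$$

Consider a step from $x$ to $x'$ in line 1 or 2. Then $\hat g(x)^Tx'\le-r/2$. Also $\hat g(x)^Tx\ge-\chi r/2$, because $x$ lies in the small ball or on the sphere of radius $r$. Thus $\hat g(x)^T(x-x')\ge r/4$, while $\|x-x'\|\le2r$.

In line 3, $\hat g(x)^T(x-t)\ge3\chi r/2$ and $r/2\le\|x-t\|\le3r/2$. So (2) and the length bounds hold in all cases. Moreover, $f(x')\le r^2$ and $\delta\|g(x)\|\|x-x'\|\le2r^2$, which gives the claim about (3).

By (10) and Lemma 1, the value of $f$ grows by a factor of at least $\chi^{-1/2}$ from one failure to the next. On the sphere it lies in $[r^2/(4\kappa),r^2]$. There are therefore at most $\ell$ failures. A failure costs at most two steps and a success at most three. □

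**Lemma 3** *The search for a peak takes at most $8\ell+6$ steps and $O(\ln\kappa)$ function values. It ends with*

$$\kappa^6\le\rho\le\kappa^p,\qquad \hat g(v)^Ty\le-\tfrac12,\qquad g(z_0)^Tz_0\le Bf(z_0).$$

*Proof* By (8), $\hat g(v)^Tw\le0$. As in (10), $w^Ty=-\hat g(v)^Ty\ge1/2$.

The ratio $f(\rho y)/\rho^2$ lies in $[1/(4\kappa),1]$. By Lemma 1, each change of $y$ after the first pass multiplies it by at least $\chi^{-1/2}$. Each enlargement of $\rho$ multiplies it by at least $b^{a-2}$. Hence there are at most $\ell+1$ passes and $O(\ln\kappa)$ enlargements, and $\rho\le\kappa^6(4\kappa)^{1/(a-2)}\le\kappa^p$.

Since $\kappa^p\le\chi r_1/2$, Lemma 2 applies with at most $2\ell+2$ calls. Finally, convexity and the exit condition of the while loop give

$$g(z_0)^Tz_0\le\frac{f(bz_0)-f(z_0)}{b-1}\le Bf(z_0).\qquad\square$$

We can now prove that the max-type rule allows the optimal rate.

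**Theorem 1** *There is a constant $C=C(\delta)$ with the following property. Suppose that $\kappa\ge C$, $1/\kappa\le\chi\le1/64$ and*

$$N\ge14+\frac{16\ln(4\kappa)}{\ln(1/\chi)} . \tag{11}$$

*Then Algorithm 1 satisfies (H2). On every function satisfying (H1), all its steps satisfy (2), all its steps with $k\ge N$ pass the max-type test (3)–(4), and*

$$f_k-f_*\le\kappa^Ce^{-k/(C\sqrt\kappa)}(f_0-f_*)\qquad\text{for all }k.$$

*Proof* Condition (11) says that $N\ge8\ell+6$. By (9), a cycle ends after $O(\sqrt\kappa\ln\kappa)$ rounds. Hence $\|z_i-z_0\|\le\kappa^3$ throughout the cycle.

Round $i$ takes at most $2\ell+5$ steps, so $z_{i-1}$ stays in the window and $R_k\ge f(z_{i-1})$ during that round. We check its three parts.

*The step from $z_{i-1}$ to $q_i$.* By (8), $\|g(z_0)\|\ge\kappa^5/4$. So $\hat g(z_{i-1})$ differs from $\hat g(z_0)$ by $O(\kappa^{-2})$. The direction of $z_{i-1}-q_i$ differs from $y$ by $O(\kappa^{-5})$. Since $z_0$ is radial, the cosine in (2) is at least $2\chi-O(\kappa^{-2})\ge\chi$. Lemma 3 also gives

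$$f(z_{i-1})-f(q_i)-\delta g(z_{i-1})^T(z_{i-1}-q_i)\ge(1-\delta B)f(z_0)-O(\kappa^3\rho).$$

The right side is positive because $f(z_0)\ge\kappa^5\rho/4$. Thus (3) holds.

*The move to $v$.* Both $q_i$ and $v$ have norm at most $6\kappa\le\chi r_0/2$. Also $f(z_{i-1})\ge\kappa^{11}/16\ge3r_0^2$. Lemma 2 gives (2) and (3).

*The step from $v$ to $z_i$.* We have $\hat g(v)^T(v-z_i)\ge\|z_i\|/2$ and $\|v-z_i\|\le2\|z_i\|$, which gives (2). Since $\|g(v)\|\le5\kappa$, the decrease required by (3) is at most $5\kappa\|z_i\|$. On the other hand, convexity and (8) give

$$f(z_{i-1})-f(z_i)\ge20\kappa^2g(z_i)^Ty\ge5\kappa\|z_i\| .$$

Thus (3) holds again.

It remains to check the searches for a peak, which satisfy (2) by Lemma 2. The first search lies within the first $N$ steps. Every later search starts at a point $q_i$ whose predecessor satisfies $f(z_{i-1})-f(q_i)\ge1$. In the units of the new cycle, this difference is at least $\kappa^{2p+6}\ge3r_1^2$. By Lemma 3 the predecessor stays in the window for the whole search, so Lemma 2 gives (3).

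Finally, Lemmas 2 and 3 show that a cycle has $O(\sqrt\kappa\ln\kappa)$ steps. In the original units, cycle $j=0,1,\dots$ has $\gamma\le\kappa^{-(p+3)j}\|g_0\|$. All its iterates lie within $2r_1\gamma$ of $x_*$. Since $\|g_0\|^2\le2(f_0-f_*)$, they satisfy

$$f_k-f_*\le4r_1^2\kappa^{-2(p+3)j}(f_0-f_*).$$

This proves the stated bound. □

The exemption of the first $N$ steps can be expressed in two other ways. All steps pass the test if the window is initialized with the extra value $f_{-1}=f_0+3r_1^2\|g_0\|^2$; an infinite initial reference value is used in [8]. Alternatively, the iterates from the first peak onward form an unmodified run of (3)–(4) started at that peak.

The directions also satisfy the conditions $g_k^Td_k\le-c_1\|g_k\|^2$ and $\|d_k\|\le c_2\|g_k\|$ of [3], with $c_1=\chi/8$ and $c_2=2\kappa^{2p+5}$. Indeed, in the units of a cycle every step has $\|g_k\|/8\le\|d_k\|\le2r_1$ and starts from a point with $\|g_k\|\ge\kappa^{-p-3}$.

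## 3 Comparison with damped strategies

We now show that no method of this kind is accepted by a damped rule. The auxiliary symbols of Section 2 are reused with new meanings.

### 3.1 A dissipation inequality

Put $s_k=\|x_{k+1}-x_k\|$. Under a damped rule, the room between the current value and the reference value cannot be kept for free.

**Lemma 4** *Suppose that (2) and (3) hold for $k\ge k_0$ with a damped rule, and put $\lambda=(1-\eta)/4$. Let $c=\delta\chi\lambda^{N+1}$ for (5) and $c=\delta\chi\lambda$ for (6). Then for $k>k_0$ there are numbers $0\le e_k\le2\max_{i\le k}(f_i-f_k)$ such that*

$$E_{k+1}\le E_k-c\pi_k,\qquad\text{where } E_k=f_k+e_k,\quad \pi_k=e_k+\|g_k\|s_k . \tag{12}$$

*Proof* Write $b_k=\delta\chi\|g_k\|s_k$. For (5), put $t_j=1-\lambda^{N+1-j}$ and

$$e_k=\max_{0\le j\le\min(k,N)}t_j(f_{k-j}-f_k).$$

Then $f_{l(k)}-f_k\le e_k/(1-\lambda)$. Hence (3) gives $f_{k+1}-f_k\le(1-3\lambda)e_k-b_k$.

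The quantity $E_{k+1}-f_k$ is the largest of the numbers

$$t_j(f_{k+1-j}-f_k)+(1-t_j)(f_{k+1}-f_k).$$

For $j=0$ this number is $f_{k+1}-f_k$, which we have just bounded. For $j\ge1$ its first term is at most $e_kt_j/t_{j-1}$, and $t_j/t_{j-1}\le1-(1-\lambda)(1-t_j)$. The number is therefore at most $e_k-(1-t_j)(2\lambda e_k+b_k)$. Since $1-t_j\ge\lambda^N$, (12) follows.

For (6), we have $W_{k+1}\le1/(1-\eta)$, and $R_k\ge f_k$ for $k>k_0$. Therefore

$$R_k-R_{k+1}\ge(1-\eta)(R_k-f_{k+1})\ge2\lambda(b_k+R_{k+1}-f_{k+1}).$$

Now $e_k=(1+2\lambda)(R_k-f_k)$ satisfies (12). □

### 3.2 A family of hard functions

The construction is a tree of valleys. The root coordinate must travel a distance $D$. A step that advances it by $\Delta$ into unexplored territory lands in a side valley of length about $D'=\Delta^{3/2}D^{-1/2}$, which is built in the same way. If that valley costs $D'^{2/3}=\Delta D^{-1/3}$ steps, the total cost is $D^{2/3}$. Quadratic walls restrict $\Delta$ to about $\sqrt D$, so a tree of bounded depth suffices.

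Fix an integer $J\ge20$ and let $D$ be large. From now on, constants in $O(\cdot)$ depend only on $J$, and $o(\cdot)$ refers to $D\to\infty$. Put

$$\Lambda=D^{2^{-J}},\qquad m=\lceil\Lambda^3\rceil,\qquad A=J(m+3)+1,$$
$$K=\Lambda^{3J},\qquad G_j=K^{6j},\qquad Q=G_{J+1}^2 .$$

The root $o$ has depth $|o|=0$ and length $D_o=D$. A node $v$ of depth less than $J$ has one child $w$ for each width $h_w$ and centre $t_w$ such that:

- $h_w$ is a power of two with $h_w\le D_v/(4A)$;
- $t_w$ is a multiple of $h_w$ in $[D_v/2,D_v]$;
- $D_w:=\theta_wh_w\ge Q$, where $\theta_w=\Lambda^{-1}\sqrt{h_w/D_v}$.

There are at most $\Lambda$ widths, and at most $D_v/h_w$ children of each width. Hence $\sum_w\theta_w^2\le1/\Lambda$, summed over the children of $v$.

Give each node a coordinate $z_v$, and write $w^-$ for the parent of $w$. The linear map $(\Theta z)_w=\theta_wz_{w^-}$ then has norm at most $\Lambda^{-1/2}$. Let $u\preceq w$ mean that $u$ is $w$ or an ancestor of $w$, other than the root. For $w\ne o$ and $1\le j\le J$, define

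$$r_w=\big(2\theta_w(z_{w^-}-t_w)_+-z_w\big)_+,\qquad \sigma_w=\frac{z_w}{D_w}+\frac{t_w-z_{w^-}}{h_w},\qquad \ell_w=D_w\Big(A-\sum_{u\preceq w}\sigma_u\Big),$$

$$S=\sum_wr_w^2,\qquad M_j=\max\Big\{S,\ \max_{|w|\ge j}G_{|w|}\ell_w\Big\},\qquad P=\sum_{j=1}^JM_j .$$

The function $P$ is convex and nonnegative. Each $\ell_w$ is affine and $2J$-Lipschitz, and $\sqrt S$ is $2$-Lipschitz. Since $\sigma_u\ge|z_{u^-}-t_u|/h_u-r_u/D_u$ and $D_w\le D_u$ for $u\preceq w$, we have

$$\ell_w\le D_w\Big(A-\sum_{u\preceq w}\frac{|z_{u^-}-t_u|}{h_u}\Big)+J\sqrt S,\qquad JG_J\sqrt S\le\tfrac12\max\{S,Q\}. \tag{13}$$

**Lemma 5** *The function $P$ has the following properties.*

*(a) $P(0)=0$. Moreover, $P$ vanishes on the unit ball about a point $\bar z$ with $\bar z_o=4D$, whose other coordinates form a vector of norm $o(D)$.*

*(b) $H_j+M_j\le P\le H_j+JM_j$, where $H_j$ is $O(G_{j-1})$-Lipschitz.*

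*(c) Every $\varsigma\in\partial P(z)$ satisfies $\|\varsigma\|^2=O(Q+S(z))$. If $M_j(z)\ge Q$, then $\|\varsigma\|\ge G_j/(8K)$.*

*(d) Let $|w|=j$ and $z_{w^-}\le t_w$. Obtain $z'$ from $z$ by setting to zero the coordinates of the subtree rooted at $w$. Then $P(z')\le P(z)$ in each of these cases:*

- *(i) $t_w-z_{w^-}\ge2Ah_w$;*
- *(ii) $M_j(z)\ge2AG_jD_w$;*
- *(iii) $w$ has a sibling $\tilde w$ of the same width with $t_{\tilde w}=t_w-h_w$ and $z_{\tilde w}\le D_w$.*

*Proof* (a) At the origin, $S=0$ and $t_u/h_u\ge2A$, so $P(0)=0$. Put $\bar z_w=3\theta_w\bar z_{w^-}$. The bound on $\Theta$ gives the norm estimate, and $\bar z_w\ge4D_w$ by induction. On the unit ball about $\bar z$ all $r_w$ vanish and $z_{w^-}-t_w\ge2D_{w^-}$. So $\ell_w\le0$ there by (13).

(b) Take $H_j=\sum_{i<j}\max\{0,\max_{i\le|w|<j}G_{|w|}\ell_w\}$.

(c) The upper bound follows from the Lipschitz constants above. For the lower bound, put $M=M_j(z)\ge Q$. Call $w$ *large* if $|w|\ge j$ and $G_{|w|}\ell_w(z)>M/2$. By (13), a large node has $|z_{u^-}-t_u|<Ah_u$ for all $u\preceq w$. Each node has at most $(2A+1)\Lambda$ children satisfying this inequality. Hence there are at most $K^2$ large nodes.

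Set $\beta_w=r_w+\ell_w$ for large nodes and $\beta_w=r_w$ for the others. Then $\|\beta\|\le\sqrt M+KM/G_j\le2KM/G_j$. Define $d$ by $d_o=0$ and $d_w=\beta_w+2\theta_wd_{w^-}$, so that $\|d\|\le2\|\beta\|$.

We have $S(z+d)=0$ and $\ell_w(z+d)\le\ell_w(z)-\beta_w$. Thus no $M_i$ increases from $z$ to $z+d$, and $M_j$ decreases by at least $M/2$. The subgradient inequality gives $\|\varsigma\|\ge M/(2\|d\|)\ge G_j/(8K)$.

(d) At $z'$, the $r_u$ in the subtree vanish. Outside the subtree, all $r_u$ and $\ell_u$ are unchanged. So $S(z')\le S(z)$.

If $u$ is a proper descendant of $w$, or $u=w$ in case (i), the sum in (13) at $z'$ is at least $2A$. Then

$$G_{|u|}\ell_u(z')\le-Q+\tfrac12\max\{S(z),Q\}\le S(z).$$

In case (ii), (13) gives $G_j\ell_w(z')\le M_j(z)$. In case (iii), $\ell_w(z')\le\ell_{\tilde w}(z)$. Hence no $M_i$ increases. □

Next we chain copies of the tree at decreasing scales. Extend $z$ by coordinates $\zeta_1,\dots,\zeta_{m-1}$ on which $P$ does not depend, and write $\zeta_m=z_o$. Extend $\bar z$ by $\bar\zeta_i=4D$. These coordinates serve to exhaust any room $e_k$ inherited from the previous scale.

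Put $\mu_0=1/(16mD)$ and $q=D^{-2}$. For a vector $y$ of any dimension, let

$$\psi(y,z)=\max\Big\{\|y\|,\ \max_{1\le i\le m}\big(|\zeta_i-4D|-3i\big)\Big\}.$$

Start with $\Phi_0(y,\xi)=\max\{\|y\|,|\xi-4D|\}$ for scalar $\xi$. Define recursively

$$\Phi_r(y,z,\xi)=P(z)+\max\{\psi,\varphi\},\qquad \varphi=D-\mu_0\bar z^T(z-\bar z)+q^2\Phi_{r-1}(y',\xi'),$$

where $y'=(y,z-\bar z)/q$ and $\xi'=\xi/q$. Finally, put $F_r=\Phi_r+\frac{\mu_0}2\|\cdot\|^2$.

By induction, $\Phi_r$ depends on $y$ only through $\|y\|$. It is $1$-Lipschitz in $y$, and for $r\ge1$ also in $(y,\zeta_1,\dots,\zeta_{m-1})$. Furthermore,

$$\Phi_r\ge\|y\|,\qquad \Phi_r(y,0)\le\max\{\|y\|,4D\}, \tag{14}$$

$$\varphi<\psi\quad\text{if }\ \xi=0,\ \ \psi\ge2D,\ \ \|(z_w)_{w\ne o}\|\le16\sqrt mD. \tag{15}$$

Indeed, suppose that (14) holds for $r-1$. Under the conditions of (15), $|\zeta_i-4D|\le\psi+3m$, and Lemma 5(a) gives $\varphi\le D+\psi/4+o(\psi)$. This proves (15), and taking $z=0$ gives (14) for $r$.

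If $\|(y,z-\bar z)\|\le1$, then $P=0$ and $\psi\le1<\varphi$. With $\beta_0=D+\mu_0\|\bar z\|^2/2=(3/2+o(1))D$, it follows that

$$F_r(y,z,\xi)\ge\beta_0+q^2F_{r-1}(y',\xi'),\quad\text{with equality if }\|y'\|\le D^2. \tag{16}$$

The hard function is the Moreau envelope of $F=F_r$:

$$f(x)=\min_p\big\{F(p)+\tfrac12\|x-p\|^2\big\}.$$

We use its standard properties. It satisfies (H1) with $\mu=1/(16mD+1)$, and it has the same minimizer and minimum as $F$. The minimizing point $p=p(x)$ is a nonexpansive function of $x$, and $g(x)=x-p\in\partial F(p)$. We write $p_k=p(x_k)$.

### 3.3 The lower bound

*Stage* $i$, for $0\le i<r$, is the coordinate system obtained by applying $i$ times the substitutions $x\to(y',\xi')$ and $F\to(F-\beta_0)/q^2$. These commute with the Moreau envelope and preserve (12). Within a stage we again call the variables $(y,z,\xi)$, and we put $\Phi=\Phi_{r-i}$.

By (16), $F\ge F_{r-i}\ge0$, with $F=F_{r-i}$ for $\|y\|\le D^2$. Also $f_*\le2D$. For fixed $y$, the value of $F$ is nondecreasing in $\Phi$ and in the norm of the argument. Uniqueness of $p$ therefore gives the following principle.

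**(Z)** Suppose that $x$ vanishes on a set of $(z,\xi)$-coordinates, and let $p'$ be $p(x)$ with these coordinates set to zero. If $\Phi(p')\le\Phi(p)$, then $p=p'$, so $g(x)$ vanishes on that set.

A coordinate is *revealed* at the first iteration where it is nonzero in the gradient. A finite or infinite sequence is *zero-respecting* if each $(z,\xi)$-coordinate of $x_k$ is zero unless it was revealed before iteration $k$.

**Lemma 6** *Consider a zero-respecting sequence in one stage. Let $k_1$ be the first index with $p_{k,o}\ge D$, or $k_1=\infty$ if there is none. Then no coordinate of $\xi$ is revealed before $k_1$.*

*If $k_1$ is finite, there is an index $\tau<k_1$ before which no tree coordinate is revealed, and $p_{\tau,o}\le4\sqrt D$. If (12) also holds throughout with $c\ge\Lambda^{-1/2}$, then $E_\tau\le7D+D^{-5}E_0$.*

*Proof* For $k<k_1$ we have $\|y'\|\ge4D$ at $p_k$. By (14), setting $\xi$ to zero does not increase $\Phi$. The first assertion follows from (Z) by induction.

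Let $Z_i$ consist of $\zeta_i,\dots,\zeta_m$, the tree coordinates and $\xi$. Let $\tau_i\le k_1$ be the first iteration at which a coordinate of $Z_i$ is revealed. At that iteration, let $p'$ be $p$ with $Z_i$ set to zero. By (15) and (Z),

$$\psi(p')=\Phi(p')>\Phi(p)\ge\psi(p).$$

The maximum defining $\psi(p')$ is thus attained at a coordinate that was set to zero. Hence $\psi(p)<\psi(p')=4D-3i$. In particular, $p$ has $\|y\|<4D$ and $3<\zeta_l<8D$ for $l<i$, so $\|p'\|\le8\sqrt mD$.

The vector $x-p'$ is the $(y,\zeta_1,\dots,\zeta_{i-1})$-part of $g(x)$. Its norm is at most $1+\mu_0\|p'\|\le2$. This has two consequences. For $i>1$, the coordinate $\zeta_{i-1}$ of $x$ is nonzero, so $\tau_{i-1}<\tau_i$. Also $f(x)\le F(p')+2\le7D$.

Put $\tau=\tau_m$. Then $p_{\tau,o}\le\|g_\tau\|\le\sqrt{14D}$, so $\tau<k_1$. At each $k=\tau_i$, (12) gives $E_{k+1}-7D\le(1-c)(E_k-7D)$. Since $E_k$ is nonincreasing and $(1-c)^{m-1}\le D^{-5}$, the last assertion follows. □

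The next lemma is the main estimate.

**Lemma 7** *In Lemma 6, suppose that (12) holds throughout with $c\ge\Lambda^{-1/2}$, and that $E_0\le D^6$. Then*

$$k_1\ge T:=D^{2/3}Q^{-2}\Lambda^{-4J}.$$

*Proof* We may assume that $k_1$ is finite.

*Step 1: energy estimates.* For $k\ge\tau$ we have $f_k\le E_k\le8D$, and hence $\|p_k\|\le16\sqrt mD$. On this ball, $U=\psi+\frac{\mu_0}2\|\cdot\|^2$ is $2$-Lipschitz and $F\ge U+P$.

For $\tau\le k<k_1$ we have $\psi(p_k)\ge2.9D$, so (15) gives $F=U+P$ near $p_k$. Condition (15) still holds after a non-root subtree is set to zero. Thus (Z) and Lemma 5(d) show that an unrevealed subtree stays unrevealed at iteration $k$ whenever $p_k$ satisfies the hypotheses of Lemma 5(d).

Summing (12) and using Lemma 5(b) and (c), we obtain, for $\tau\le k<k'\le k_1$,

$$c\sum_{i=k}^{k'-1}\pi_i+e_{k'}+M_j(p_{k'})+\tfrac12\|g_{k'}\|^2\le e_k+O\Big(Q+M_j(p_k)+G_{j-1}\sum_{i=k}^{k'-1}s_i\Big). \tag{17}$$

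Call $i\in[\tau,k_1)$ *$j$-high* if $M_j(p_i)\ge Q$. Such an index has $\|g_i\|\ge G_j/(9K)$ by Lemma 5(c). If all indices in $[k,k')$ are $j$-high, the last sum in (17) can be absorbed on the left. In that case

$$\sum_{i=k}^{k'-1}\pi_i\le\Lambda\big(e_k+M_j(p_k)\big),\qquad s_i\le\frac{9K\pi_i}{G_j}. \tag{18}$$

*Step 2: passages.* An interval $[a,b]\subseteq[\tau,k_1]$ is a *passage* through a node $v$ of depth $j$ if:

- (P1) $p_{k,v}\le D_v/2$ for all $k\le a$, and $b$ is the first index with $p_{b,v}\ge D_v$;
- (P2) $\sum_{a\le k<b}(\pi_k/G_j+s_k)\le K^2D_v$;
- (P3) $\sum_{u\preceq v}\sigma_u(p_k)\le j(m+3)$ for $a\le k<b$.

The interval $[\tau,k_1]$ is a passage through the root. For (P2), note that $\sum\pi_k\le8D/c$, and that $\|g_k\|^2\ge2\mu(f_k-f_*)\ge1/(10m)$ for $\tau\le k<k_1$.

It suffices to prove, by downward induction on $j$, that every passage with $D_v\le D^{2^{-j}}$ satisfies

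$$b-a\ge D_v^{2/3}Q^{-2}\Lambda^{-4(J-j)}. \tag{19}$$

This is trivial if $D_v\le Q^3$, which covers $j=J$. Assume that $D_v>Q^3$, and let "high" mean $(j+1)$-high.

*Step 3: jumps.* Define the frontier and its increments by

$$\bar p_k=\min\big\{D_v,\max\{D_v/2,p_{0,v},\dots,p_{k,v}\}\big\},\qquad \Delta_k=\bar p_{k+1}-\bar p_k\le s_k .$$

The increments over $[a,b)$ sum to $D_v/2$. By (P2) and (18), high indices contribute at most $D_v/20$ to this sum. By (P2), the same is true of indices with $\pi_k/G_j+s_k>20K^2\Delta_k$. If indices with $\Delta_k\le QD_v^{1/3}$ contribute more than $D_v/20$, then (19) already holds. So assume that they do not.

Call $k$ a *jump* if it belongs to none of these three classes. Fix a jump and write $\Delta=\Delta_k$. By (17),

$$e_{k+1}+M_{j+1}(p_{k+1})+\tfrac12\|g_{k+1}\|^2\le K^3G_j\Delta . \tag{20}$$

Choose a power of two $h$ with $\Delta/(16A)<h\le\Delta/(8A)$. Put $\theta=\Lambda^{-1}\sqrt{h/D_v}$ and $D'=\theta h$. Since $\Delta>QD_v^{1/3}$, we have $D'\ge Q$, so $v$ has children of width $h$. By Lemma 5(d)(i), those with centre at least $\bar p_k+\Delta/4$ have unrevealed subtrees through iteration $k$.

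One such child $w$ has its centre in $[\bar p_k+\Delta/4,\bar p_k+\Delta/2]$. For this child $p_{k+1,w}=-g_{k+1,w}$, and therefore $\theta\Delta\le r_w(p_{k+1})+\|g_{k+1}\|$. By (20), $\theta^2\Delta^2\le3K^3G_j\Delta$, which implies $\Delta^2\le QD_v$. Consequently,

$$\Delta\le D_v/Q,\qquad D'\le Q^{3/4}D_v^{1/4}\le\sqrt{D_v}. \tag{21}$$

Discard the jumps with $\bar p_{k+1}>D_v-D_v/Q$. They contribute at most $2D_v/Q$, so the remaining jumps contribute at least $D_v/4$.

*Step 4: each remaining jump is followed by a passage through a child.* Let $w_1,\dots,w_m$ be consecutive children of width $h$, with $t_{w_1}-p_{k+1,v}\in[h,2h)$. They exist by (21), and their subtrees are unrevealed through iteration $k$.

Let $k^+$ be the first index after $k$ that is not high or equals $b$. By (18) and (20),

$$\sum_{k<l<k^+}s_l\le9\Lambda\Delta/K^2\le h/2 .$$

Thus $h/2\le t_{w_i}-p_{l,v}\le(m+2)h$ for all $i$ and all $k<l\le k^+$. In particular $k^+<b$, so $k^+$ is not high, and $\ell_{w_m}(p_{k^+})<D'$. Together with (P3), this gives

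$$p_{k^+,w_m}/D'>A-1-j(m+3)-(m+2)\ge1 .$$

So $w_m$ has been revealed by iteration $k^+$.

Let $a_i$ be the first iteration at which a coordinate in the subtree of $w_i$ is revealed, and suppose that $a_i\le k^+$. Case (ii) of Lemma 5(d) fails at that iteration. Hence

$$M_{j+1}(p_{a_i})<\bar M:=2AG_{j+1}D',$$

and Lemma 5(c) gives $\|g_{a_i}\|\le D'/2$. For $i>1$, case (iii) also fails, so $p_{a_i,w_{i-1}}>D'$ and $x_{a_i,w_{i-1}}\ne0$. It follows that $a_{i-1}<a_i$. Since $p_{a_m,w_m}\le D'/2$, we conclude that

$$k<a_1<\dots<a_m<k^+ .$$

Put $X_i=\sum_{a_i\le l<k^+}\pi_l$. By (18), $X_i\le\Lambda(e_{a_i}+\bar M)$. Also $X_{i+1}\le X_i-e_{a_i}$. Therefore

$$X_{i+1}-\Lambda\bar M\le(1-1/\Lambda)(X_i-\Lambda\bar M).$$

By (P2), $X_1\le D^2$. Since $m\ge\Lambda^3$, we obtain $X_m\le2\Lambda\bar M$.

Let $b'\le k^+$ be the first index with $p_{b',w_m}\ge D'$. Then $[a_m,b']$ is a passage through $w_m$. Property (P1) holds by construction. Property (P2) follows from (18) and the bound on $X_m$. Property (P3) holds because $\sigma_{w_m}\le m+3$ on $[a_m,b')$.

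*Step 5: summation.* The intervals $[a_m,b')$ of different jumps are disjoint, because all indices in $(k,k^+)$ are high and jumps are not. By (21), the induction hypothesis applies to each of them. Moreover,

$$\sum_{\text{jumps}}D'^{2/3}\ge\sum_{\text{jumps}}\frac{\Delta}{16A\Lambda^{2/3}D_v^{1/3}}\ge\frac{D_v^{2/3}}{64A\Lambda^{2/3}}\ge\Lambda^{-4}D_v^{2/3}.$$

This proves (19). □

**Theorem 2** *For every $\varepsilon>0$ there are $\nu>0$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, and consider a damped rule whose constant in Lemma 4 satisfies $c\ge\kappa^{-\nu}$. If this rule eventually accepts a method that satisfies (H2) and has rate $\omega$, then $\omega\le\kappa^{-2/3+\varepsilon}$.*

*Proof* Define $D$ by $\kappa=D\Lambda^4$, and put $\nu=2^{-J-2}$. Then the hard functions satisfy (H1) with $\mu=1/\kappa$, and $c\ge\Lambda^{-1/2}$.

Fix $r$ and a finite number of iterations. Since $f$ depends on $y$ only through its norm, any orthonormal system in $\mathbf R^n$ can serve as the $(z,\xi)$-axes, with $y$ the orthogonal component. Run the method from $x_0=0$ and choose these axes as late as possible. An axis is fixed when its coordinate is revealed, orthogonally to the earlier axes and to all points evaluated so far. The remaining axes are fixed in the same way at the end. By (H2), this is possible for large $n$.

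Compute every answer with the unfixed coordinates equal to zero. All answers then agree with the final function, and the iterates are zero-respecting.

By Lemma 6, the sequence from the index $k_1$ of one stage onward is zero-respecting in the next stage. Every stage takes at least one step, so (12) holds from stage $k_0+1$ on. Since $f_0-f_*\le4D$, (7) and Lemma 4 bound the initial value of $E$ in that stage independently of $r$.

If such a stage starts with the value $E_0$, Lemma 6 shows that the next starts, in its own units, with at most $7D^5+E_0/D$. Hence there is a number $r_*$, independent of $r$, such that all stages from $r_*$ on start with $E_0\le D^6$. By Lemma 7, each of them takes at least $T$ steps.

For $k=\lfloor(r-r_*)T\rfloor$, the last coordinate of $x_k$ is therefore zero. By (16), the last coordinate of $x_*$ is $4Dq^r$. Strong convexity gives

$$Ce^{-\omega k}\ge\frac{f_k-f_*}{f_0-f_*}\ge\frac{2Dq^{2r}}{\kappa}\ge D^{-4r-1}.$$

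Letting $r\to\infty$ gives $\omega\le4\ln D/T$. Finally, $T=\kappa^{2/3}\Lambda^{-72J(J+1)-4J-8/3}$ and $\Lambda\le\kappa^{2^{-J}}$. A sufficiently large $J$ proves the theorem. □

### 3.4 A monotone method attaining the bound

Put $\sigma=1/20$, $\beta=\sigma/1024$, $h=\kappa^{1/3}$ and $t=h^2/(2\beta)$.

> **Algorithm 2: Monotone averaged-gradient method.**
>
> Set $u_0=g_0$. While $g_k\ne0$, do the following.
> 1. If $\|g_k-u_k\|>\sigma\|g_k\|$, take a *short* step, with $d_k=-g_k$ and $\alpha_k=\sigma/2$.
> 2. Otherwise set $d_k=-u_k$ and $\varrho(\alpha)=\dfrac{f_k-f(x_k-\alpha u_k)}{\alpha g_k^Tu_k}$. If $\varrho(h)\ge1/2$, take the *full* step $\alpha_k=h$. If not, take a *truncated* step $\alpha_k<h$ with $1/2\le\varrho(\alpha_k)\le3/4$.
> 3. Set $u_{k+1}=(tu_k+\alpha_kg_{k+1})/(t+\alpha_k)$.

The function $\varrho$ is nonincreasing and $1$-Lipschitz, with $\varrho(0+)=1$. Bisection therefore finds a truncated step with $O(\ln(2\kappa))$ function values.

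**Theorem 3** *Algorithm 2 satisfies (H2). Under (H1), all its steps satisfy (2) with $\chi=0.9$ and (3) with $R_k=f_k$. It has rate $c_0\kappa^{-2/3}$ for an absolute constant $c_0>0$.*

*Proof* The acceptance properties follow from the definition and the descent lemma. Drop the index $k$, and use a prime for $k+1$. Let $f^*$ be the convex conjugate of $f$, and put

$$e=g-u,\qquad \Psi=f(x)+f^*(u)-u^Tx,\qquad V=\Psi+\tfrac t2\|u\|^2-\beta\|e\|^2 .$$

Since $f^*$ is $1$-strongly convex, $\Psi\ge\|e\|^2/2$. Hence $V\ge\frac t2\|u\|^2$ and $V\ge\|g\|^2/8$.

Let $\tau=\alpha/(t+\alpha)\le1/2$. Then $e'=(1-\tau)(g'-u)$ and $u'=u+\alpha e'/t$. Convexity of $f^*$ and then of $f$ gives $\Psi'\le(1-\tau)\Psi+\alpha e'^Td$. Expanding $\|u'\|^2$ and using $\alpha^2/(2t)\le\beta$, we obtain

$$V'\le V-\tau\Psi+\beta\|e\|^2+\alpha e'^T(d+u). \tag{22}$$

Put $\omega=\sigma^3/(128t)$, which has order $\kappa^{-2/3}$.

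For a short step, $d+u=-e$ and $(g'-u)^Te\ge\|e\|^2-\alpha\|g\|\|e\|\ge\|e\|^2/2$. Also $\|u\|\le2\|e\|/\sigma$ and $\tau\ge\sigma/(4t)$. Hence

$$V'\le V-\tau\Psi-\sigma\|e\|^2/16\le(1-4\omega)V .$$

For the other steps, $d+u=0$ and $\|e\|\le2\sigma\|u\|$, so (22) gives $V'\le(1+\omega)V$.

A full step decreases $f$ by at least $h\|g\|^2/4$. It therefore multiplies $f-f_*$ by at most $1-h/(2\kappa)\le1-4\omega$.

After a truncated step, convexity gives $g'^Tu\le\frac34g^Tu\le\frac56\|u\|^2$. Thus $\|g'-u\|\ge\|u\|/6$, and $\|g'\|\le7\|g'-u\|\le14\|e'\|$. The next step is therefore short.

Combining the three cases gives

$$V_k(f_k-f_*)\le\exp(-\omega(k-2))\,V_0(f_0-f_*).$$

Since $V_k\ge(f_k-f_*)/(4\kappa)$ and $V_0\le t(f_0-f_*)$, the method has rate $\omega/2$. □

Every rule considered here accepts Algorithm 2. We can now compare the rules at equal parameters.

**Corollary 1** *Fix $\delta\in(0,1/2)$, $\eta<1$ and $\varepsilon>0$. Let $N$ be the least integer satisfying (11), and let $\kappa\to\infty$. Consider eventually accepted methods satisfying (H2). In each case below, the max-type rule allows a rate of order $\kappa^{-1/2}$. The damped rules with the same $\chi$ and $N$ behave as follows.*

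*(a) For $\chi=1/\ln\kappa$, their best rate is $\kappa^{-2/3+o(1)}$.*

*(b) For a sufficiently small constant $\chi$, so that $N=O(\ln\kappa)$, their rate is at most $\kappa^{-2/3+\varepsilon}$.*

*(c) For $\chi=\kappa^{-a}$ with a sufficiently small constant $a>0$, so that $N$ is bounded, their rate is at most $\kappa^{-2/3+\varepsilon}$.*

*Proof* In Lemma 4, $\ln(1/c)\le\ln(1/(\delta\chi))+(N+1)\ln(1/\lambda)$. This is $o(\ln\kappa)$ in case (a). In cases (b) and (c) it is at most $\nu\ln\kappa$ for large $\kappa$. Apply Theorems 1–3. □

## 4 Concluding remarks

The convex combination (5) looks like a mild modification of the maximum, but it changes what a line search permits. Under (4), one step from a nearly stationary point restores the reference value, and logarithmic memory then suffices for the optimal asymptotic rate. Under a damped rule with short memory, Lemma 4 prevents this, and the best exponent is that of the monotone rule.

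Theorem 1 needs a wide angle, $\chi\le1/64$. It also needs either $N$ exempt steps, a large initial reference value, or a starting point chosen by the method. It makes no claim about runs from a prescribed point with $R_0=f_0$. Algorithm 1 makes deliberate excursions to high function values and is not proposed as a practical solver. Our results therefore do not contradict the experiments in [3], which compare the rules for given directions.

Two cases are left open for eventually accepted methods: the best rate of (4) when both $N$ and $\chi$ are constant, and that of (5) with weights bounded away from one when $N$ is a large multiple of $\ln\kappa$.
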